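# Predicting the Efficiency of the A1BA Combinatorial Auction Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A1BA, the progressive combinatorial auction of Wurman and Wellman, quotes anonymous bundle prices. With myopic bidders it performed almost perfectly in their simulations. We show that its performance on a given market is intractable to predict, even when every valuation is an explicit list of bundles. It is PSPACE-hard to distinguish markets in which A1BA is fully efficient from markets of $m$ agents in which it obtains at most a fraction $3/m$ of the optimal welfare. The gap holds for every sufficiently small bid increment and every way of breaking ties among allocations and listed bundles. It holds with certainty when bidding is synchronous, and with probability at least 0.99 when agents are polled at random. With synchronous bidding and lexicographic tie-breaking, deciding efficiency is PSPACE-complete. For single-minded agents, it is PSPACE-hard to decide whether a winner's payment tends to zero with the increment, and the limiting price trajectory can have superpolynomially many inflection points.

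**Keywords:** Combinatorial auctions, anonymous prices, proxy bidding, computational complexity.

## 1. INTRODUCTION

A seller who is choosing an auction would like to know how it will perform on the markets she expects to face. Wurman and Wellman [13] proved that anonymous bundle prices can always support an efficient allocation, and built the progressive auctions AkBA on such prices. The member they tested, A1BA, averaged 99.8% efficiency with myopic bidders. They also observed that anonymous prices can support inefficient allocations, and they left the quality of the outcome without a theoretical bound.

Table 1 shows the source of the trouble. The efficient allocation gives A to agent 1 and B to agent 2, but the auction can find it only if agent 1 bids on A. Agent 1 has no reason to do so while the quote on A is less than 3 below the quote on AB. The quote on A, meanwhile, is being raised by agent 2. Efficiency thus depends on a race between two prices.

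| | A | B | AB |
|---|---|---|---|
| Agent 1 | 7* | 0 | 10 |
| Agent 2 | 8 | 8* | 8 |

**Table 1: A market whose outcome depends on one bid. Asterisks mark the efficient allocation.**

Auctions with anonymous ascending prices are known to be very inefficient in the worst case [3]. Two hopes survive such examples. One is to characterize the markets in which A1BA does well. The other is to compute the outcome for small increments without running the auction, as has been attempted for proxy auctions [10, 14].

We prove that both goals are out of reach for general markets, under standard complexity assumptions. Our main result, Theorem 2, turns a quantified Boolean formula into a market of $m$ myopic agents. For every sufficiently small increment, synchronous A1BA is fully efficient if the formula is false, and has efficiency at most $3/m$ if it is true. Random polling gives the same outcomes with probability at least 0.99. For comparison, giving all items to the agent who values them most always achieves $1/m$.

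The difficulty goes beyond that of winner determination. An efficient allocation and its Generalized Vickrey payments can be computed in polynomial time with an NP oracle. Unless $\mathrm{P}^{\mathrm{NP}}=\mathrm{PSPACE}$, that oracle is not enough to estimate the welfare of A1BA within a factor smaller than $m/3$.

Section 2 gives the rules. Section 3 describes the small-increment limit when agents bid on unrelated bundles. Section 4 builds a market that records the truth of a formula in one payment. Section 5 lets that payment decide a race like the one in Table 1. Section 6 discusses related work.

## 2. MODEL

There are $m$ agents. Agent $i$ is described by a list of *atoms*, each a bundle with a positive rational value written in binary. Its valuation $v_i(b)$ is the largest value of one of its atoms contained in $b$, or zero if there is none. An agent with one atom is *single-minded*. The *efficiency* of an allocation is its welfare divided by the optimal welfare.

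We specify markets by a *conflict graph* on the distinct atoms. Each edge is an item belonging to its two endpoints, and each atom also has a private item. Two atoms are then disjoint exactly when they are not adjacent, and no atom contains another.

**The auction.** Offers $r_i(b)$ start at zero, are never withdrawn, and extend to supersets by free disposal. The auction tentatively gives each agent at most one bundle $b_i$, so as to maximize the total offer. Losers have $b_i=\emptyset$.

The A1BA quote is the upper price lattice of [13]. Let $s$ be the least nonnegative vector with $s_i-s_j\ge r_i(b_j)-r_j(b_j)$ for all $i,j$. Then
$$\pi_b=\max_i\,[r_i(b)-s_i].$$
We will use the following immediate consequence.

**Lemma 1.** *If each winner's offer on its bundle is at least every other agent's offer on that bundle, then $s=0$ and $\pi_b=\max_i r_i(b)$.*

**The agents.** Agents use the myopic strategy of [13], with increment $\delta$. Agent $i$ finds a bundle $b\ne b_i$ maximizing $v_i(b)-\pi_b-\delta$. If this strictly exceeds $v_i(b_i)-\pi_{b_i}$, it raises its offer on $b$ to $\pi_b+\delta$, unless the offer is already that high. Offers therefore never exceed values. The auction ends when no agent would change an offer, and winners pay their quotes.

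We assume that ties are broken against useless items: agents bid only on their atoms, and are assigned only atoms on which they have bid. All other ties may be broken in any way, possibly depending on the history.

**Schedules.** Wurman and Wellman allow a new quote after each bid or after all agents have responded. We treat one schedule of each kind.

- In *synchronous bidding*, a step consists of all agents responding to the same quote. It takes time $\delta$.
- In *random polling*, a step consists of one uniformly random agent responding. It takes time $\delta/m$.

The allocation and the quote are recomputed after every step.

## 3. LIMITING TRAJECTORIES

Call a market *separated* if no two agents share an atom, no atom contains another, and the $L_i$ atoms of agent $i$ have a common value $v_i$.

In such a market, Lemma 1 makes the quote on every atom equal to its owner's offer. A loser adds $\delta$ to one of its lowest offers, provided the result is below $v_i$. An agent's offers thus differ by at most $\delta$, and so a winner never bids.

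Let $y_i$ be the average offer of agent $i$. Let $\mathcal F$ be the family of sets of agents that can receive disjoint atoms, and put
$$W(y)=\max_{S\in\mathcal F}\sum_{i\in S}y_i .$$
The set of winners attains $W(y)$ to within $2m\delta$.

A *flow* is a Lipschitz curve $\rho(t)$ of *levels*, with $\rho(0)=0$ and $\rho_i\le v_i$, that has the following property for almost every $t$. There is a probability distribution on the sets attaining $W(\rho(t))$ such that
$$L_i\rho_i'=1-x_i\qquad\text{whenever }\rho_i<v_i, \tag{1}$$
where $x_i$ is the probability that the set contains $i$. The definition depends only on $\mathcal F$, the $L_i$ and the $v_i$. An agent whose level equals its value is *saturated*.

**Lemma 2.** *Let $\rho$ be a flow of a separated market and $U=\sum_iL_iv_i$. Let $0<\varepsilon\le 1/2$, $H\ge\max(1,2U/\varepsilon)$ and $\delta\le\varepsilon^3/(80mH)$. Then the auction ends by time $H$, and at each step time $t\le H$ every offer of every agent $i$ on its atoms is within $\varepsilon$ of $\rho_i(t)$. This holds surely under synchronous bidding, and with probability at least $1-\varepsilon$ under random polling.*

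Steps are understood to continue, without changes, after the auction ends.

**Proof.** Let $\chi$ indicate the winners, and let $\xi$ indicate the agents who would raise an offer. Then $\xi_i=1-\chi_i-\alpha_i$, where $\alpha_i\in\{0,1\}$, and $\alpha_i=1$ only if $y_i\ge v_i-\delta$. Similarly, almost everywhere $L_i\rho_i'=1-x_i-\beta_i$, where $\beta_i\in[0,1]$, and $\beta_i>0$ only if $\rho_i=v_i$. Hence
$$\sum_i(y_i-\rho_i)(\xi_i-L_i\rho_i')=\langle y,x-\chi\rangle+\langle\rho,\chi-x\rangle+\langle y-\rho,\beta\rangle+\langle\rho-y,\alpha\rangle .$$
The four terms are at most $2m\delta$, $0$, $0$ and $m\delta$.

Put $\Phi=\sum_iL_i(y_i-\rho_i)^2$ and consider a step of duration $h\le\delta$. Under either schedule, $\mathbb E[L_i\Delta y_i]=h\xi_i$. Each $\rho_i$ moves by at most $h$ during the step. Integrating the bound above, the linear part of $\mathbb E[\Delta\Phi]$ is at most $2h(3m\delta+mh)\le 8m\delta h$. The quadratic part is at most
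$$\sum_iL_i\,\mathbb E\big[(\Delta y_i)^2+(\Delta\rho_i)^2\big]\le2m\delta h .$$

Thus $\Phi+10m\delta(H-t)$ is a nonnegative supermartingale for $t\le H$. Under synchronous bidding it is nonincreasing, so $\Phi\le\varepsilon^2/4$. Under random polling, the maximal inequality bounds the probability that $\Phi$ ever exceeds $\varepsilon^2/4$ by $40m\delta H/\varepsilon^2\le\varepsilon/2$. Each offer is within $\delta\le\varepsilon/2$ of $y_i$, which gives the stated accuracy.

There are at most $U/\delta$ raises in all. The synchronous auction therefore ends by time $U$. Under polling, each step before the end makes a raise with probability at least $1/m$. The expected duration is then at most $U$, and Markov's inequality bounds the probability of exceeding $H$ by $\varepsilon/2$. □

So it suffices to exhibit one flow. We will use one standard existence theorem [4, Theorem 3.1]. If $g$ is a closed convex function on a Euclidean space and $\partial g(p_0)\ne\emptyset$, then some Lipschitz curve with $p(0)=p_0$ satisfies $p'\in-\partial g(p)$ almost everywhere.

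## 4. A MARKET THAT EVALUATES FORMULAS

Fix a formula $\Psi=\exists x_1\forall x_2\cdots\forall x_q\,\psi$, with $q\ge 2$ even. Deciding such formulas is PSPACE-complete [12].

Label the leaves $0,\dots,2^q-1$ of a complete binary tree with the values of $\psi$, and put a NAND gate at each internal node. Two layers of NAND gates form an OR of ANDs, so the root has the value of $\Psi$.

Let $C=2^q$. We also fix an integer $L\ge1$, which will be the number of atoms of a distinguished agent $Y$, the *reader*.

### 4.1 Construction

We write a program for the tree, add a clock that runs the program, and then represent both by agents.

**Step 1: the program.** There are registers $z=(z_0,\dots,z_q)$, initially zero. Let $D=\mathrm{diag}(1,\dots,1,3/L)$. An *instruction* $(u,c)$ does nothing if $\langle u,z\rangle\ge c$. Otherwise it moves $z$ in direction $Du$ until $\langle u,z\rangle=c$.

For each leaf $\lambda$ in order, the program has a block of $2q+1$ slots.

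- The first slot holds $(e_0,C)$ if the leaf is true.
- For $j=1,\dots,q$, if $2^{j-1}$ divides $\lambda+1$, the next two slots hold the *push* $(e_{j-1}+e_j,\;C/2^{j-1})$ and the *reset* $(-e_{j-1},0)$.

All other slots are empty. There are $P=2^q(2q+1)$ slots, and the content of a slot is computable in polynomial time from its number.

**Step 2: the clock.** Put $A=2P+1$ and $\Lambda=4C$. Let $\ell$ be least with $2^{\ell-1}\ge A$, and define
$$\Omega=\sum_{j<\ell}4^j,\qquad Z=3\big(2^\ell\Lambda A+(q+1)C\big),\qquad E=Z+\Lambda A^2 .$$

There are *phases* $\varphi=0,\dots,A$. Phase $\varphi$ has *speed* $a=A-\varphi$ and one or two *options*, each with a vector $\sigma$ and a weight $w$.

- Its *rest* option has $\sigma=0$ and $w=E-\Lambda\varphi(\varphi+1)/2$.
- If $\varphi=2p-1$ and slot $p$ holds $(u,c)$, it also has a *work* option, with $\sigma=u$ and weight larger by $c$.

All weights are integers in $[0,E]$. In state $(\tau,z)$, the *score* of an option is $w-a\tau-\langle\sigma,z\rangle$. The state starts at zero and obeys
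$$\tau'=\bar a/\Omega,\qquad z'=D\bar\sigma, \tag{2}$$
where $(\bar a,\bar\sigma)$ is a convex combination of the pairs $(a,\sigma)$ of the highest-scoring options.

**Step 3: the agents.** The *machine* consists of three kinds of single-minded agents. The reader has one atom $b^*$ that interacts with them.

*Dial agents.* There are $\ell$ clock dials, numbered from 0, and one dial for each of $z_0,\dots,z_{q-1}$. A dial consists of six pairs $(p^+,p^-)$, and each pair has an input wire. The atom of $p^+$ asserts that this wire is 1, and the atom of $p^-$ asserts that it is 0. Let $\Pi$ be the total number of pairs.

Given values for the wires, the *digit* of a dial is the number of its wires equal to 0, minus 3. One further input wire carries a bit $\sigma_q$, and $b^*$ asserts that this bit is 0.

*Gate agents.* Take a polynomial-size circuit, with gates of fan-in at most two, that does the following.

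1. It computes $a=\sum_j2^j\kappa_j$ from the clock digits $\kappa_j$.
2. It forms $\sigma$ from the register digits and $\sigma_q$.
3. It outputs, in binary, the weight $w$ of the option with speed $a$ and vector $\sigma$. If there is no such option, it outputs 0.

We may assume that every input feeds a gate, that the outputs are distinct gates, and that there are as many outputs as $E$ has bits. Let $g$ be the number of gates.

For each gate and each assignment to its inputs there is an agent. Its atom asserts those input values and the resulting output value. Its value is $E$, plus $2^j/3$ if it asserts that output bit $j$ is 1. Two atoms conflict whenever they assert different values for a wire. Let $m_1$ be the number of dial and gate agents.

*Starters.* There are $2m_1$ pairs of starters, each starter of value $E$. A starter conflicts with its partner and with every dial and gate agent. It does not conflict with $b^*$.

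It remains to give the dial agents their values. Put $V=2m_1E+\Omega\Lambda A+Z$. In register dials, all agents have value $V$. In clock dial $j$, agent $p^\pm$ has value $V\pm2^j\Lambda A/6$.

The machine does not depend on $L$, and it can be built in polynomial time.

### 4.2 Properties

**Lemma 3.** *The program ends with $z_0=\dots=z_{q-1}=0$. It ends with $z_q=0$ if $\Psi$ is false, and with $z_q\ge6/(L+3)$ if $\Psi$ is true.*

**Proof.** The program visits the tree in postorder, and pushes each non-root node of height $j$ into register $z_{j+1}$. We claim that just before this push, $z_j=0$ if the node is false and $z_j\ge C/2^j$ if it is true. This is clear for leaves.

For a node of height $j\ge1$, register $z_j$ starts at zero and is changed only by the pushes of the node's two children. The push of a true child does nothing. The push of a false child starts from $z_{j-1}=0$ and leaves $z_j\ge\theta C/2^{j-1}$, where $\theta=1/2$ for $j<q$ and $\theta=3/(L+3)$ for $j=q$.

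This proves the claim and the statement about $z_q$. The last block resets all the other registers. □

**Lemma 4.** *System (2) has a solution. Along it, $z\in[0,C]^{q+1}$. Within time $\Omega\Lambda A$, the clock $\tau$ reaches $\Lambda A$ and $z$ reaches the output of the program. The state is constant from then on.*

**Proof.** The highest score is a convex function of $(\tau,z)$, and (2) is its subgradient flow in a diagonal inner product. So a solution exists.

A work option can score highest only if $\langle u,z\rangle\le c$, since otherwise resting is better. Thus a register can decrease only while it is nonnegative. It can increase only while it is at most $C$. Hence $z\in[0,C]^{q+1}$, and a work option beats the corresponding rest option by at most $C$.

The rest score of phase $\varphi$ exceeds that of phase $\varphi-1$ by $\tau-\Lambda\varphi$. Comparing a phase with its neighbors, we see that it can contain a highest-scoring option only if
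$$\Lambda\varphi-C\le\tau\le\Lambda(\varphi+1)+C. \tag{3}$$
The upper bound is omitted for $\varphi=A$.

Phases $A-1$ and $A$ have no work options. Phase $A$ is not best when $\tau<\Lambda A$, and it is the only best phase when $\tau>\Lambda A$. Therefore $1/\Omega\le\tau'\le1$ until $\tau=\Lambda A$, and the state is constant afterwards.

Work options occur only in odd phases, whose windows (3) are disjoint. So the instructions act one at a time and in order. In the window of $(u,c)$, the vector $z$ moves only in direction $Du$, and only while $\langle u,z\rangle\le c$.

While $\Lambda\varphi+C<\tau<\Lambda(\varphi+1)-C$, only phase $\varphi$ can be best, and this lasts for time at least $2C$. During this time any deficit $c-\langle u,z\rangle>0$ falls at rate $\langle u,Du\rangle\ge1$. The deficit is at most $C$, so the instruction is completed. □

The clock has exponentially many speeds, while a dial has only seven digits. The next lemma reconciles the two.

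**Lemma 5.** *For each integer $a\in[0,A]$ there are random digits $\kappa_j\in\{-3,\dots,3\}$, $j<\ell$, such that $\sum_j2^j\kappa_j=a$ always and $\mathbb E\kappa_j=2^ja/\Omega$.*

**Proof.** Put $\theta_j=2^ja/\Omega\in[0,1]$ and $\gamma_j=\sum_{j\le i<\ell}2^{i-j}\theta_i$. Then $\gamma_0=a$, $\gamma_\ell=0$ and $\theta_j=\gamma_j-2\gamma_{j+1}$. Round each $\gamma_j$ up or down to a random integer $\Gamma_j$ of mean $\gamma_j$, and set $\kappa_j=\Gamma_j-2\Gamma_{j+1}$. The sum telescopes, the means are correct, and $|\kappa_j-\theta_j|<3$. □

For an input assignment, its *full set* consists of the dial agents and gate agents that agree with the circuit's computation, together with $Y$ if $\sigma_q=0$.

**Lemma 6.** *Suppose the gate agents are saturated and all levels are nonnegative. Among conflict-free sets of dial agents, gate agents and $Y$ (using $b^*$), some full set has the largest total level.*

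**Proof.** A conflict-free set with an agent from every gate describes a correct computation, so it lies in a full set.

A set that misses a gate gets at most $(g-1)E+2E/3$ from its gate agents. Choose an input that agrees with its dial agents and with $b^*$, if that is present. The full set of this input contains those agents and gets at least $gE$ from its gate agents. □

Define
$$R=\Pi V+gE+\tfrac13\big(E-\Lambda A(A+1)/2\big).$$
Note that $R\ge V\ge C$.

**Lemma 7.** *Consider the machine together with $Y$, where $Y$ can be served only through $b^*$, has value at least $C$, and has $L_Y=L$ in (1). There are a flow and a number $\zeta\le C/3$ with the following properties.*

*(a) $\zeta=0$ if $\Psi$ is false, and $\zeta\ge2/(L+3)$ if $\Psi$ is true.*

*(b) From some time $t_2\le R+\zeta$ on, all machine agents are saturated and $\rho_Y=\zeta$.*

*(c) $W(\rho(t))\ge t$ for $t\le R+\zeta$.*

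*(d) The largest value of a feasible set of machine agents is $R$. It is attained by a set compatible with $b^*$.*

**Proof.** *Starting.* At first, the winning set consists of $Y$ and a uniformly random starter from each pair. Starters rise at rate $1/2$ and saturate at time $2E$. Dial and gate agents rise at rate 1, and the gate agents saturate before time $2E$. The reader stays at level 0.

Until time $2E$ the winning set has total $m_1t$, which no other set exceeds. Afterwards its total is $2m_1E$, while by Lemma 6 the best set without starters has total $\Pi t+gE+E/3$. Let $t_1\in[2E,2m_1E]$ be the time at which these become equal.

*Computing.* For $t\ge t_1$, let $(\tau,z)$ be the solution of (2) started at $t_1$, and let $\mu=t_1+(t-t_1)/2$. Give clock dial $j$ the *position* $2^j\tau$, and give register dial $j$ the position $z_j$. Set
$$\rho_{p^\pm}=\mu\pm\frac{\text{position}}{6},\qquad \rho_Y=\frac{z_q}{3}.$$

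A dial with digit $\kappa$ contributes $6\mu-\kappa\cdot\text{position}/3$ to a full set. So a full set has total
$$\Pi\mu+gE+\rho_Y+\tfrac13\big(w-a\tau-\langle\sigma,z\rangle\big). \tag{4}$$
If its input encodes an option, the bracket is that option's score. Otherwise $w=0$ and the bracket is at most $Z$, which is at most the rest score $E-A\tau$ of phase 0.

The starters are never ahead again. At time $t_1$, a full set for resting in phase 0 contains $Y$ and ties with them, and levels never decrease. By Lemma 6, every full set that encodes a highest-scoring option therefore attains $W(\rho)$.

We now verify (1). Draw an option from the convex combination in (2). Draw clock digits for its speed using Lemma 5, and take the register digits and $\sigma_q$ from its vector. Within each dial, choose uniformly which wires are 0, subject to the digit.

The resulting full set attains $W(\rho)$. It omits $p^\pm$ with probability $1/2\pm\mathbb E\kappa/6$, which by (2) equals $\rho'_{p^\pm}$. It omits $Y$ with probability $\bar\sigma_q=L\rho_Y'$. The other agents are saturated, so (1) holds.

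*Stopping.* While the computation runs, $\mu\le V-Z$ and all positions are at most $Z/3$. Hence no dial agent is saturated. By Lemmas 3 and 4, the final positions are $2^j\Lambda A$ for clock dials and zero for register dials. All dial agents therefore saturate together, at the time $t_2$ when $\mu=V$. Let $\zeta$ be the final value of $z_q/3$. Lemma 3 gives (a).

To obtain (d), evaluate (4) at $\mu=V$, $\tau=\Lambda A$ and $z=0$. Resting in phase $A$ is a best option there. Its total is $R$ and it has $\sigma_q=0$. The starters have total only $2m_1E\le R$. After $t_2$, this set together with $Y$ can win forever, so the flow is constant.

Finally, $W(\rho(t))\ge t$ up to time $t_1$ because of the starters. Between $t_1$ and $t_2$, taking the higher agent of each dial pair gives $W\ge\Pi\mu\ge t$. From $t_2$ on, $W=R+\zeta$. This proves (b) and (c). □

**Theorem 1.** *Given $\Psi$ and a rational $\varepsilon\in(0,1/2]$, one can construct in polynomial time a market of single-minded agents, depending only on $\Psi$, and a number $\delta_0>0$, with the following property. For every $\delta\le\delta_0$, agent $Y$ wins in A1BA. It pays at most $\varepsilon$ if $\Psi$ is false, and at least $1/2-\varepsilon$ if $\Psi$ is true. This holds surely under synchronous bidding, and with probability at least $1-\varepsilon$ under random polling.*

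**Proof.** Take the machine and let $Y$ be single-minded, with atom $b^*$ and value $C$. Apply Lemma 7 with $L=1$, and Lemma 2 with $H\ge R+C+1$. The final offer of $Y$ is within $\varepsilon$ of $\zeta$. It is below $C-\delta$, so $Y$ cannot be a loser when the auction ends. By Lemma 1, $Y$ pays its offer. □

### 4.3 Discussion

The proof uses only that losers add $\delta$, winners stand still, and the winning set maximizes the total offer. It therefore applies to any proxy auction that treats single-minded agents in this way and charges winners their offers. This is the behavior of the ascending proxy auction [2] when each proxy bids only on its agent's one bundle.

The same market has a long trajectory. By Lemma 2, its flow is the limit of the offers as $\delta\to0$. The proof of Lemma 4 shows that $\tau'$ takes each of the values $1/\Omega,\dots,A/\Omega$ on some interval. The limiting price of a clock agent's atom thus has more than $2^q$ different slopes. Taking $\psi$ constant gives markets with $2^{m^{\Omega(1)}}$ inflection points.

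Hardness in separated markets does require high precision. Every such market has a flow: apply the existence theorem to $W(\rho)-\sum_i\rho_i$ on $\{\rho\le v\}$, in the inner product with weights $L_i$. By Lemma 2, any two synchronous runs with increments below its threshold end with offers within $3\varepsilon$ of each other. The limiting offers can therefore be approximated with $\mathrm{poly}(m,U,1/\varepsilon)$ winner determinations.

The next section shows that shared atoms destroy this stability.

## 5. THE EFFICIENCY OF A1BA

### 5.1 Construction

Let $m_0$ be the number of machine agents. Define
$$N=10(m_0+2),\qquad d=100R,\qquad \gamma=\frac1{2N},\qquad f=\frac{Nd-R}{N+3}+\gamma .$$
Then $N\ge100$ and $0.97d\le f<d$. We add the following agents to the machine.

- The **reader** $Y$ has $L=N+2$ atoms $b^*,c_0,c_1,\dots,c_N$, each of value $d$. The $c_j$ are pairwise disjoint.
- The **rival** $F$ has one atom, of value $R+d$. It conflicts with $b^*$ and with every machine atom.
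- Each **contender** $X_j$, for $j=1,\dots,N$, has $N-1$ *decoy* atoms of its own, each of value $d$. It also has the *fallback* atom $c_j$, of value $f$. Every decoy conflicts with every other decoy and with all of $c_0,\dots,c_N$.

There are no other conflicts. The market has $m=1.1N$ agents. It is separated except for the fallback atoms, which the contenders share with $Y$.

The reader contributes at most $d$ to welfare. The rival and the machine together contribute at most $R+d$, and the contenders at most $Nf$. Hence
$$\mathrm{OPT}=Nf+2d+R.$$
This is attained by serving $F$, giving $c_0$ to $Y$, and giving every contender its fallback.

If no contender receives its fallback, welfare is at most $2d+R$. Indeed, at most one decoy is assigned, and if $F$ wins then $Y$ cannot win together with a decoy. In that case efficiency is at most
$$\frac{2.01d}{0.97Nd}<\frac3m. \tag{5}$$

### 5.2 Properties

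Call the market with the contenders' fallback atoms deleted the *reduced market*. It is separated. Put $T=Nd$.

**Lemma 8.** *The reduced market has a flow with the following properties.*

*(a) Every contender has level $\rho_X(t)=\min(t/N,d)$.*

*(b) Whenever $\rho_Y>C/3$, we have $\rho_F=R+\rho_Y$.*

*(c) $\rho_Y(T)=f-\gamma$ if $\Psi$ is false, and $\rho_Y(T)\ge f+\gamma$ if $\Psi$ is true.*

**Proof.** Any flow has $\rho_Y\le\min(t/(N+2),d)$, which is at most the level claimed in (a). So a set that serves $Y$ through some $c_j$ is no better than the set with a contender in place of $Y$. We may therefore always serve one uniformly random contender, together with a best set from among the machine, $F$, and $Y$ using $b^*$. An unsaturated contender then has $(N-1)\rho_X'=1-1/N$, as (a) requires.

Until time $R+\zeta$, let the machine and $Y$ follow Lemma 7, and let $F$ lose, so that $\rho_F=t$. Lemma 7(c) shows that this is consistent.

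At time $R+\zeta$, the rival ties with the set formed by $Y$ and the best set of machine agents. From then on, serve $F$ with probability $L/(L+1)$, and serve that set otherwise. Both $\rho_F$ and $\rho_Y$ rise at rate $1/(N+3)$. The tie $\rho_F=R+\rho_Y$ persists until both agents saturate, which happens simultaneously. This proves (b), and gives
$$\rho_Y(T)=\frac{Nd-R+(N+2)\zeta}{N+3}.$$
If $\Psi$ is false, $\zeta=0$. If it is true, $\zeta\ge2/(N+5)$, and so $(N+2)\zeta/(N+3)\ge2\gamma$. This proves (c). □

**Theorem 2.** *Given $\Psi$, one can construct in polynomial time a market of $m$ agents and a number $\delta_0>0$ such that, for every $\delta\le\delta_0$ and all tie-breaking allowed in Section 2:*

- *if $\Psi$ is false, A1BA with myopic agents ends at an efficient allocation;*
- *if $\Psi$ is true, it ends at an allocation of efficiency at most $3/m$.*

*This holds surely under synchronous bidding, and with probability at least $0.99$ under random polling.*

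**Proof.** Apply Lemma 2 to the reduced market, with $\varepsilon=\gamma/20<0.01$ and $H\ge T$. Let $\delta_0$ be the resulting bound on the increment. In particular, $\delta\le\varepsilon/2$.

Until the first bid by a contender on a fallback, a run in the full market is also a run in the reduced market. Couple the two runs, and assume that the conclusion of Lemma 2 holds for the reduced one.

Consider the gap $G=\rho_X-\rho_Y$. On $[0,T]$ it increases with slope at least
$$\frac1N-\frac1{N+2}=\frac2{N(N+2)}.$$
After $T$ it does not increase.

Suppose the first fallback bid is made by $X_j$ at time $t\le H$. Whether or not $X_j$ currently holds a decoy, $f-\pi_{c_j}$ must be at least $d$ minus one of its decoy offers. Since $\pi_{c_j}$ is an offer of $Y$, this requires
$$G(t)\ge d-f-2\varepsilon. \tag{6}$$

*The formula is true.* Here $G(t)\le G(T)\le d-f-\gamma$ for all $t$. So (6) fails at every step, including at the final state of the reduced run. No fallback bid is ever made, and (5) applies.

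*The formula is false.* We first show that a fallback bid is made by time $T$. Suppose not. During $[T-1/8,T]$, the level $\rho_X$ rises by $\gamma/4$. By Lemma 2, agent $X_1$ must raise a decoy at some step in this interval.

At that step, each of its decoys has value minus quote at most $\gamma/4+\varepsilon$. Its fallback has value minus quote at least $\gamma-\varepsilon$, which is larger. This contradicts myopic bidding.

Let $t^*\le T$ be the time of the first fallback bid. Since $G(T)=d-f+\gamma$, inequality (6) and the slope bound give
$$0\le\rho_Y(T)-\rho_Y(t^*)\le\frac N2(\gamma+2\varepsilon)<\frac13 .$$

Call a contender *settled* if it has bid on its fallback. After the step at $t^*$, the following statements hold.

(i) The offers of $Y$ lie in $[f-1,\,f-3\delta]$ and differ by at most $\delta$. The offer $r_F$ of the rival is at least $R+f-1$.

(ii) Some contender is settled. Each settled $X_j$ offers at least as much on $c_j$ as $Y$ does. If it holds $c_j$ at the price of its own offer, and its decoys are quoted at its own offers, it does not bid.

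Statement (i) follows from Lemmas 2 and 8. For (ii), note that $Y$ may raise $c_j$ in the same step as $X_j$, but only to the same amount. Also, $X_j$ chose $c_j$, at the price it offered, over raising any decoy, and its decoy offers have not changed since.

We show that (i) and (ii) persist. Let $y$ be the lowest offer of $Y$, and let $\Sigma\ge f-1$ be the sum of the contenders' fallback offers. Serving $F$, all settled contenders, and $Y$ through $c_0$ yields a total of at least
$$r_F+\Sigma+y. \tag{7}$$

An allocation that uses a decoy has total at most
$$d+\max(r_F,\,R+f)\le d+r_F+1,$$
which is less than (7). An allocation that uses no decoy, but omits $F$, $Y$ or a settled contender, loses at least $f-1$ and gains at most $\delta$ relative to (7). Here we use that the machine can contribute at most $R$, and nothing if $F$ wins.

So the tentative allocation serves $F$, gives every settled contender its fallback, and gives $Y$ one of the remaining $c_j$. By (ii), Lemma 1 applies, and every quote is the highest offer. Consequently $F$, $Y$ and the settled contenders do not bid.

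An unsettled contender is a loser, and its fallback is quoted at no more than $f-3\delta$. It therefore bids whenever it responds. It can raise decoys only finitely often, so it eventually bids on its fallback, and then satisfies (ii). Further bids by machine agents do not affect any of these arguments.

The auction thus ends (almost surely, under polling) with every contender settled. The welfare is $Nf+2d+R=\mathrm{OPT}$. □

**Corollary 3.** *Given a market and an increment in binary, it is PSPACE-complete to decide whether synchronous A1BA, with myopic agents and lexicographic tie-breaking, ends at an efficient allocation. It is PSPACE-hard to compute a number in $[\mathcal W,\,m\mathcal W/3)$, where $\mathcal W>0$ is the welfare that the auction achieves.*

**Proof.** Both hardness claims follow from Theorem 2, since OPT is known in the construction and PSPACE is closed under complement.

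For membership, the least solution $s$ of the difference constraints in Section 2 consists of sums of differences of offers. By induction, all offers and quotes are multiples of $\delta$, and they are bounded by the values. The state therefore has polynomial size. Each step can be computed in polynomial space by enumerating allocations, and so can the optimal welfare. □

### 5.3 Discussion

Theorem 2 rules out a tractable characterization of the markets in which A1BA works, even a loose one. Suppose a class of markets is recognizable in the polynomial hierarchy, and contains every market in which synchronous A1BA is efficient for all small increments. Unless that hierarchy equals PSPACE, the class also contains markets in which the efficiency is at most $3/m$ for all small increments.

The constructed markets are delicate. Their threshold $\delta_0$ is exponentially small relative to the values. Unless $\mathrm P^{\mathrm{NP}}=\mathrm{PSPACE}$, polynomial precision cannot suffice, because a run with polynomially many steps can be simulated with an NP oracle. Our results therefore do not conflict with the experiments in [13].

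## 6. RELATED WORK

The closest negative result is that of Blumrosen and Nisan [3]. They prove that auctions with anonymous ascending bundle prices may capture only a vanishing fraction of the welfare. Their theorem covers a whole class of auctions, but it assumes that prices ascend, which the quotes of A1BA need not do. It also concerns the existence of bad markets, whereas Theorem 2 concerns recognizing them. The way our bad markets fail, with agents never bidding on the small bundles they ought to win, was already noticed in the simulations of [13].

With discriminatory prices, Parkes and Ungar [11] show that myopic bidding in *i*Bundle is efficient up to an error proportional to the increment. The gap problem of Theorem 2 does not arise for that auction.

Wurman, Zhong and Cai [14] compute exact price trajectories of a proxy auction by moving from one inflection point to the next. Lai [10] studies accelerated implementations of the ascending proxy auction of Ausubel and Milgrom [2]. Theorem 1 and Section 4.3 limit what such methods can achieve in the worst case. We know of no earlier PSPACE-hardness result for these auctions.

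Predicting a particular algorithm is known to be PSPACE-hard in other settings. Examples are the Lemke–Howson algorithm [8], the simplex method [6], and online gradient descent [5]. Our registers of shrinking amplitude are inspired by Kawamura's encoding of quantified formulas in differential equations [9]. The gate agents use the consistency graph of Feige et al. [7]. Viewing an iterative auction as a subgradient method is standard (see, for example, [1]), and Lemma 2 adapts the usual monotonicity estimate for such methods.

## 7. CONCLUSION

Anonymous bundle prices that support an efficient allocation always exist. We have shown that deciding whether synchronous myopic bidding in A1BA reaches an efficient allocation is PSPACE-complete. The problem stays hard when the only alternative is efficiency at most $3/m$, and shrinking the increment does not help.

We have not treated strategic bidders or deterministic one-at-a-time schedules. It also remains open whether prediction is hard when the atoms are restricted to a family with polynomial-time winner determination, such as intervals.
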